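# The heaviest false flag: extreme cluster masses of moving-sum contrasts at a fixed threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DCI change-point algorithm of Waychal, Laha and Sinha raises a flag when a moving-sum contrast accumulates enough area beyond its own quartiles. We ask how much area noise alone can accumulate. The threshold does not grow with the sample, so the high-level theory of excursion clusters does not apply. For a class of contrasts and every fixed nonnegative threshold, we derive a Gumbel limit for the largest cluster mass, jointly with the length of that cluster. For DCI on a series of $n$ windows the limit is free of nuisance parameters, and its centering contains a term of order $(\log n)^{-1/4}$. The heaviest false flag has asymptotically the width used by the algorithm's test statistic $I_1$, yet the two statistics are asymptotically independent. We also find the sharp detection threshold of the flags for closely spaced changes in a common direction.

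## 1 Introduction

A change in the mean of a time series displaces a sliding-window contrast over a whole stretch of time, so it is natural to score each stretch by its area beyond a threshold. This score, the cluster mass, is standard in brain imaging and electrophysiology, where it is usually calibrated by permutation (Bullmore et al., 1999; Maris & Oostenveld, 2007). It also drives DCI, the algorithm proposed by Waychal et al. (2026) for closely spaced change points. The first phase of DCI thresholds a moving-sum (MOSUM) contrast with window $w$ at its sample quartiles and flags every run whose weight exceeds a hyperparameter $r_1$. The second phase examines the flags with $I_1$, the largest absolute sum of $2w-1$ consecutive contrasts. The theory in that article concerns $I_1$ alone. We ask how heavy the heaviest run is when nothing changes, and whether the two statistics are misled by the same stretch of noise.

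Three strands of earlier work are relevant. The first describes Gaussian excursion clusters as the threshold tends to infinity, when a cluster is a small paraboloid around one peak (Nosko, 1969; Adler, 1981). It underlies the cluster mass approximation of Zhang et al. (2009), and has been extended to nonstationary fields by Davenport (2026) and, with second-order terms, by Cheng et al. (2026). The second strand treats maximal sums. The largest MOSUM contrast has a Gumbel limit (Eichinger & Kirch, 2018), and the largest segmental sum of Markov scores with negative drift grows logarithmically (Karlin & Dembo, 1992). Sums of contrasts behave differently, because they telescope and have bounded variance. The third strand, which is technically the closest, treats large increments of stationary Gaussian processes. Dębicki et al. (2016) obtain their exact tails when the variance is maximal along a segment. In our problem the variance is maximal on a two-dimensional region, a drift competes with it, and the path must stay above the threshold between the endpoints. We know of no earlier limit law for the largest cluster mass of such a contrast at a fixed threshold. Our proofs borrow two classical ideas: Gaussian regression on a large value (Kac & Slepian, 1959), and the passage from expected sojourn measures to exceedance probabilities (Berman, 1982; Aldous, 1989).

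Our findings are as follows. First, over $n$ windows the largest mass has order $\sqrt{\log n}$ and an explicit Gumbel limit. At a positive threshold the heaviest cluster is asymptotically two windows long. At threshold zero its length remains random, with a density given by a persistence probability. Second, the limit carries over to DCI as defined, with estimated quartiles and shortened boundary windows. It calibrates $r_1$ without any variance estimate. Third, the heaviest flag and $I_1$ are asymptotically independent under the null hypothesis, and the flags detect staircases of changes that $I_1$ misses.

Section 2 gives the assumptions and the limit theory for cluster masses. Section 3 applies it to DCI, and Section 4 concludes. All proofs are in Appendix A. None of them uses the asymptotic results of Waychal et al. (2026).

## 2 Cluster Mass and Asymptotic Properties

Let $\Phi$ be the standard normal distribution function, $\Psi=1-\Phi$, and $u_n=\sqrt{2\log n}$. Positive constants $c,C$ may change from line to line.

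### 2.1 Model and Assumptions

**Assumption 1.** The kernel $K$ is even, absolutely continuous, zero outside $(-1,1)$ and strictly decreasing on $[0,1]$. The function $\varphi=-K'$ has bounded variation on $\mathbb R$.

**Assumption 2.** The threshold satisfies either $q=0$ throughout, or $q\to q_0\in(0,\infty)$.

**Definition 1.** Let $W$ be a two-sided Brownian motion. For $w\in\mathbb N$ let $W_w$ be its linear interpolation on $w^{-1}\mathbb Z$, and let $W_\infty=W$. The contrast process and its integrals are
$$D(t)=D_w(t)=\int\varphi(s-t)\,dW_w(s),\qquad S(a,b)=\int_a^bD(t)\,dt .$$
An *excursion* is a connected component of $\{D>q\}$ or of $\{D<-q\}$. Its *mass* is the integral of $|D|-q$ over it. We write $M_n=M_n(q)$ for the largest mass of an excursion contained in $[0,n]$, and $L_n$ for the length of that excursion.

Assumption 1 covers the triangular, Epanechnikov and biweight kernels. The triangular kernel $K(s)=(1-|s|)_+$ gives the MOSUM contrast $D(t)=W_w(t+1)-2W_w(t)+W_w(t-1)$. Put
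$$r=K*K,\qquad \sigma^2(\ell)=2\{r(0)-r(\ell)\},\qquad \sigma^2=2r(0),\qquad \kappa=\int\varphi^2 .$$
Let $\omega(\ell)=1$ for $\ell\le4$ and $\omega(\ell)=P(D_\infty>0\text{ on }[0,\ell-4])$ for $\ell>4$. The constant $\Omega=\int_2^\infty\omega(\ell)\,d\ell$ is finite, because the values of $D_\infty$ at even integers are independent. Define
$$\nu_q(x)=\frac{\kappa x^2}{2\pi\sigma^4}J_q(x),\qquad 
J_q(x)=\begin{cases}\displaystyle\int_1^3\Psi\Big(\frac{x+q\ell}{\sigma(\ell)}\Big)d\ell,&q>0,\\[8pt] \Omega\,\Psi(x/\sigma),&q=0.\end{cases}$$
Finally, let $H$ be the distribution function of the unit mass at $2$ if $q>0$, and of the density $\omega/\Omega$ on $(2,\infty)$ if $q=0$.

### 2.2 Asymptotic properties of $M_n$

For an interval $I$, write
$$\|f\|_I=\sup_I|f|+\sup\big\{|f(s)-f(t)|/|s-t|^{1/3}:\ s,t\in I,\ 0<|s-t|\le1\big\}.$$

**Proposition 1.** *Under Assumption 1, the following hold uniformly in $w$ and $a<b$.*

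1. *$r''$ is Lipschitz, $r''(0)=-\kappa$, $r'<0$ on $(0,2)$, and $r=0$ outside $(-2,2)$.*
2. *$0\le\sigma^2(b-a)-\operatorname{Var}S(a,b)\le Cw^{-2}$.*
3. *Let $g_w(t)=\operatorname{Cov}(D(t),S(a,b))$ and $g(t)=r'(t-b)-r'(t-a)$. The supremum norm and the Lipschitz constant of $g_w-g$ are at most $C/w$.*
4. *$P(\|D\|_I>y)\le C|I|e^{-cy^2}$ for $y>0$ and $|I|\ge1$.*

In the next two lemmas, Assumptions 1 and 2 hold, $x\to\infty$ and $w/x\to\infty$. Put
$$\theta=x/\sigma^2,\qquad \Lambda=\lceil\log^2x\rceil,\qquad B=\Lambda^2,\qquad \xi(a,b)=S(a,b)-q(b-a).$$
A pair $a\le b$ is *high* if $\xi(a,b)>x-x^{-1}\log x$. An excursion is *high* if its mass exceeds the same number. A quantity is *negligible* if it is $O(x^{-k}J_q(x))$ for every $k$.

**Lemma 1.** *There is an event $\mathcal G$, with $P(\mathcal G^c)$ negligible, on which the following holds for $D$, and likewise for $-D$, with deterministic error bounds. Suppose that $[-1,B+1]$ contains a high pair. Let $(a_*,b_*)$ maximize $\xi$ over the pairs in $\mathcal W=[-2,B+2]$, and let $m=\xi(a_*,b_*)$. Let $(a,b)$ be any pair in $\mathcal W$, at Euclidean distance $h$ from $(a_*,b_*)$. Then:*

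*(a) $m=x+O(x^{-3/4})$, $\ b_*-a_*\ge2-o(1)$, $\ \sup_{\mathcal W}|D|\le Cx$, and $S(a,b)\ge-2x/3$.*

*(b) $\xi(a,b)\le m+Cx^{-3/2}-cx\min(1,h^2)$. For $h$ below a constant $h_0>0$,*
$$\xi(a,b)=m-\tfrac12\kappa\theta h^2\{1+O(h)+o(1)\}+O(x^{-3/2}).$$

*(c) $D(a_*)=D(b_*)=q$, and $D>q$ on $[a_*+x^{-5/4},a_*+\frac12]\cup[b_*-\frac12,b_*-x^{-5/4}]$.*

**Lemma 2.** *For every $\zeta\in\mathbb R$ and $\ell_1\in(2,\infty]$,*
$$P(M_B>x+\zeta/\theta,\ L_B\le\ell_1)\sim2B\,\nu_q(x)\,e^{-\zeta}H(\ell_1).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $n\to\infty$ and $w/u_n\to\infty$, where $w=\infty$ is allowed. Let $x_n\to\infty$ satisfy $2n\nu_q(x_n)\to1$. Then for all $\zeta\in\mathbb R$ and $\ell\ne2$,*
$$P\Big(\frac{u_n(M_n-x_n)}{\sigma}\le\zeta,\ L_n\le\ell\Big)\longrightarrow\exp(-e^{-\zeta})\,H(\ell).$$

For the MOSUM contrast the centering has a closed form. For $\gamma>0$ define
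$$c_n(\gamma)=u_n+\frac{2\gamma^{3/2}}{\sqrt{u_n}}+\frac1{u_n}\Big\{\frac14\log\frac{u_n}{4\gamma}+\log\frac{\sqrt3}{\pi}\Big\}.\tag{1}$$

**Corollary 1.** *In Theorem 1 let $K$ be triangular, so that $\sigma^2=4/3$ and $\kappa=2$. If $q\to q_0>0$ and $\gamma=q/\sqrt3$, one may take $x_n=\sigma c_n(\gamma)-2q$, and*
$$L_n=2-2\sqrt{\gamma/u_n}+O_P(u_n^{-2/3}).$$
*If $q=0$, one may take $x_n=\sigma\big[u_n+u_n^{-1}\log\{3\Omega u_n/(2\pi)^{3/2}\}\big]$.*

The second term of (1) is much larger than the Gumbel fluctuations. It arises because shortening an interval from length $2$ to $2-s$ saves $qs$ in threshold but loses only $s^3/3$ in variance.

## 3 Application: The Flags of DCI

From here on $K$ is triangular, the data are $y_1,\dots,y_T$, and
$$n=T/w,\qquad q=\sqrt2\,\Phi^{-1}(3/4),\qquad\gamma=q/\sqrt3\approx0.5507 .$$

### 3.1 The null distribution of the heaviest flag

**Definition 2** (Waychal et al., 2026). For $1\le t<T$, let $d_t$ be the mean of the $\min(w,T-t)$ observations after $t$ minus the mean of the $\min(w,t)$ observations ending at $t$. For $i=1,\dots,p$, let $Q_{1,i}$ and $Q_{3,i}$ be the quartiles of the row $(d_i,\dots,d_{i+T-p-1})$. Let $dp_t$ be the average, over the rows containing index $t$, of
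$$\frac{(d_t-Q_{3,i})_+-(Q_{1,i}-d_t)_+}{Q_{3,i}-Q_{1,i}} .$$
A *run* is a maximal set of consecutive indices on which $dp_t$ has the same nonzero sign. Its *weight* is $|\sum dp_t|$, and it is flagged if its weight exceeds $r_1$. Further,
$$z_t=\sum_{|j-t|<w}d_j,\qquad I_1=\max_{2w-1\le t\le T-2w+1}|z_t| .$$

We write $F_T$ for the largest weight, so that DCI raises a flag exactly when $F_T>r_1$.

**Assumption 3.** $n\to\infty$, $\ w/(\log T)^{2/3}\to\infty$ and $p\le T/2$.

**Assumption 4.** $y_t=\mu_t+\varepsilon_t$, where $E\varepsilon_t=0$ and $\operatorname{Var}\sum_{t=i+1}^j\varepsilon_t\le C(j-i)$. For some $\tau>0$, the noise can be coupled with $W$, for each $T$, so that
$$\max_{k\le T}\Big|\frac1{\tau\sqrt w}\sum_{t\le k}\varepsilon_t-W(k/w)\Big|=o_P(1/\log n).$$

For i.i.d. Gaussian noise the coupling is exact, so the windows $w\asymp\log T$ of Waychal et al. (2026) are covered. If the partial sums admit a strong approximation with error $O_P(T^{1/\beta})$, then $w\gg T^{2/\beta}\log^2T$ suffices. Berkes et al. (2014) prove such approximations for a wide class of dependent sequences.

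**Theorem 2.** *Under Assumptions 3 and 4 with $\mu_t$ constant,*
$$P\Big(u_n\Big\{3\gamma\Big(\frac{F_T}w+1\Big)-c_n(\gamma)\Big\}\le\zeta\Big)\longrightarrow\exp(-e^{-\zeta}),\qquad\zeta\in\mathbb R .$$
*The heaviest run has length $2w\{1-\sqrt{\gamma/u_n}+O_P(u_n^{-2/3})\}$. In particular, the probability of a false flag tends to $\alpha\in(0,1)$ when*
$$r_1=w\Big[\frac{c_n(\gamma)-u_n^{-1}\log\{-\log(1-\alpha)\}}{3\gamma}-1\Big].\tag{2}$$

The threshold (2) involves neither $p$ nor the long-run variance $\tau^2$. At $\alpha=0.1$ it equals about $1.47w$, $1.80w$ and $2.09w$ for $n=10^2$, $10^3$ and $10^4$.

### 3.2 The joint behavior of $F_T$ and $I_1$

By Theorem 2, both statistics maximize a sum of about $2w$ consecutive contrasts. Their maxima nevertheless come from different parts of the series.

**Theorem 3.** *Suppose that Assumption 3 holds and the $y_t$ are i.i.d. $N(0,1)$. Then $I_1/\sqrt w=\sigma u_n+o_P(1)$, whereas the maximum of $|z_t|/\sqrt w$ over the heaviest run is $\sigma u_n-q+o_P(1)$. Moreover,*
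$$\sup_{r_1,\lambda}\big|P(F_T\le r_1,\ I_1\le\lambda)-P(F_T\le r_1)P(I_1\le\lambda)\big|\longrightarrow0 .$$

Thus, if tests based on $F_T$ and $I_1$ have asymptotic sizes $\alpha_1$ and $\alpha_2$, requiring both to reject gives size $\alpha_1\alpha_2$.

### 3.3 Closely spaced change points

**Assumption 5.** $\mu_t=\mu+\delta\sum_{j=1}^k\pi_j\mathbf 1\{t>\eta_j\}$, where $k$ and the weights $\pi_j>0$ are fixed and $\sum\pi_j=1$. The total shift $\delta$ and the integer locations $\eta_j$ may depend on $T$. They satisfy $2w\le\eta_1<\dots<\eta_k\le T-2w$ and $\eta_{j+1}-\eta_j\le(2-c_0)w$ for a fixed $c_0>0$.

**Theorem 4.** *Suppose that Assumptions 3–5 hold. Let $r_1$ be given by (2), and put $E_T=w\delta^2/(\tau^2\log n)$.*

*(a) If $\liminf E_T>8/3$, then with probability tending to one a single flagged run contains all of $\eta_1,\dots,\eta_k$.*

*(b) If $\limsup E_T<8/3$, then $P(F_T>r_1)\to\alpha$.*

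*(c) Suppose that the noise is i.i.d. $N(0,1)$, $\pi_j=1/k$ and $\eta_{j+1}-\eta_j=w$. If $\limsup E_T<2k^2/3$, then with probability tending to one $I_1$ equals its value on the noise alone.*

The detection threshold of the flags therefore depends only on the total shift. On the staircase in (c), $I_1$ with the same window needs a shift at least $k/2$ times as large. Part (a) also shows a limitation: the group is reported as one location.

## 4 Conclusion

We have obtained the joint limit law of the mass and length of the heaviest cluster of a kernel contrast at any fixed nonnegative threshold. For DCI it calibrates the flagging phase, shows that the largest flag weight is asymptotically independent of $I_1$, and identifies the detection threshold. The results are asymptotic, and we have not assessed the finite-sample accuracy of (2). Two cases remain outside the theory: non-Gaussian noise with logarithmic windows, and kernels for which $K*K$ is not monotone on the positive half-line.

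## Appendix A. Proofs of theorems

The law of $D$ is symmetric and invariant under integer shifts. For integers $i\le j$, the restriction of $D$ to $[i,j]$ depends only on the increments of $W$ in $[i-1,j+1]$. We write w.h.p. for "with probability tending to one".

### A.1 Proof of Proposition 1

Bounded variation gives $\|\varphi(\cdot-h)-\varphi\|_1\le C|h|$. Hence $r''=K'*K'$ is Lipschitz. Since $K'$ is odd, $r''(0)=-\kappa$ and
$$r'(t)=\int_0^1K'(s)\{K(t-s)-K(t+s)\}\,ds .$$
For $0<t<2$ the term in braces is nonnegative, and it is positive for $(t-1)_+<s<1$. As $K$ decreases strictly there, $r'(t)<0$. This proves part 1.

Let $\Pi$ be the orthogonal projection in $L^2$ onto functions that are constant on the cells of $w^{-1}\mathbb Z$, with $\Pi$ the identity if $w=\infty$. Put $f=K(\cdot-b)-K(\cdot-a)$. Then $S(a,b)=\int\Pi f\,dW$ and $\|f\|_2^2=\sigma^2(b-a)$. The difference $\Pi f-f$ is bounded by $C/w$ and supported on a set of bounded measure, so Pythagoras' theorem gives part 2. Part 3 follows from the identity $g_w(t)-g(t)=\int\varphi(s-t)(\Pi f-f)(s)\,ds$ and the $L^1$ bound above.

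Integration by parts gives
$$D(t)=-\int W_w(t+s)\,d\varphi(s),\qquad\text{where }\int d\varphi=0.\tag{3}$$
So the norm of $D$ on an interval of length 2 is at most a constant times the Hölder-$\frac13$ seminorm of $W$ on an interval of length 6. That seminorm has a Gaussian tail by Fernique's theorem. A union bound gives part 4. ∎

### A.2 Proof of Lemma 1

*Step 1: the event $\mathcal G$.* Put $v(\ell)=(x+q\ell)/\sigma(\ell)$ and $\psi=\sup_{\ell>0}\Psi(v(\ell))$. The function $v$ is nondecreasing on $[2,\infty)$. For fixed $\rho>0$ and large $x$, we have $v(\ell)^2\ge v(2)^2+c_\rho x^2$ on $(0,2-\rho]$. We can therefore choose $\rho=\rho(x)\to0$ such that
$$\Psi(v(\ell))\le e^{-x}\psi\qquad(\ell\le2-\rho).\tag{4}$$
Also $e^{-Cx^2}\le\psi\le Cx^2J_q(x)$. The upper bound is clear for $q=0$. For $q>0$ it holds because the supremum is attained in $[2-\rho,2]$, while on $[1,3]$ both $v$ and its Lipschitz constant are $O(x)$.

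There are at most $x^9$ pairs in the grid $\mathcal W\cap x^{-4}\mathbb Z$. Call such a pair *marked* if $\xi>x-2x^{-1}\log x$. A pair of length $\ell\le1$ is marked with probability at most $\Psi((x-1)/\sigma(1))\le e^{-cx^2}\psi$. For $1\le\ell\le B+4$ we have $v(\ell)\asymp x$, so Proposition 1(2) and Mills' ratio give
$$P(\text{marked})\le x^C\Psi(v(\ell)),\qquad P(\xi>x+x^{-3/4})\le e^{-cx^{1/4}}\psi .\tag{5}$$
For such a pair the residual $R=D-S(a,b)g_w/\operatorname{Var}S(a,b)$ is independent of $S(a,b)$. Since $\|R\|_{\mathcal W}\le\|D\|_{\mathcal W}+C|S(a,b)|$, Proposition 1(4) gives $P(\|R\|_{\mathcal W}>x^{1/8})\le CBe^{-cx^{1/4}}$.

Let $\mathcal G$ be the event that $\sup_{\mathcal W}|D|\le x^2$ and that every marked pair, for $D$ or for $-D$, satisfies
$$\ell\ge2-\rho,\qquad\xi\le x+x^{-3/4},\qquad\|R\|_{\mathcal W}\le x^{1/8}.$$
By these estimates and a union bound, $P(\mathcal G^c)$ is negligible. On $\mathcal G$, rounding a pair to the grid changes $\xi$ by at most $3x^{-2}$. Thus every high pair rounds to a marked pair, and $m=x+O(x^{-3/4})$.

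*Step 2: the global shape.* Round the given high pair to a marked pair $(a_0,b_0)$, and take $g$ and $R$ for this pair. We have $S(a_0,b_0)=x+O(B)$ and $\operatorname{Var}S(a_0,b_0)=\sigma^2+o(1)$. Proposition 1(3) gives
$$D=\theta(g+\tilde g)+R,\tag{6}$$
where $\tilde g$ has supremum norm and Lipschitz constant $o(1)$, and vanishes at distance more than 3 from $\{a_0,b_0\}$. In particular $\sup_{\mathcal W}|D|\le Cx$. Integrating (6), uniformly over pairs in $\mathcal W$,
$$S(a,b)/\theta=G(b)-G(a)+o(1),\qquad G(t)=r(t-b_0)-r(t-a_0).$$
We have $|G|\le r(0)$, with $G\le0$ to the left of $(a_0+b_0)/2$ and $G\ge0$ to the right. Hence $G(b)-G(a)\ge-r(0)$ for $a\le b$, and $S(a,b)\ge-x/2-o(x)$.

In the other direction, $G(b)-G(a)\le r(a-a_0)+r(b-b_0)$, and $r$ has its only maximum at $0$. It follows that $(a_*,b_*)$ lies within $o(1)$ of $(a_0,b_0)$, which completes (a). It also follows that $\xi(a,b)\le(1-c)x$ whenever $h\ge h_0$, for any fixed $h_0>0$ and some $c=c(h_0)>0$.

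*Step 3: the endpoints.* The maximizer is interior, so $D(a_*)=D(b_*)=q$. By Proposition 1(1) and $b_0-a_0\ge2-\rho$, we have $g'(a_*+s)=\kappa+O(|s|)+o(1)$. Therefore (6) gives
$$D(a_*+s)-q=\kappa\theta s\{1+O(|s|)+o(1)\}+O(x^{1/8}|s|^{1/3}).$$
The same holds at $b_*$ with $-\kappa$ in place of $\kappa$. Fix $h_0<\frac14$ so that the term in braces exceeds $\frac12$ for $|s|\le h_0$.

For $|s|\ge x^{-5/4}$ the last term is $O(x^{23/24}|s|)=o(\theta|s|)$. Its integral over $|s|\le x^{-5/4}$ is $O(x^{-3/2})$. Integration now gives the expansion in (b). Together with Step 2, the expansion gives the inequality in (b).

The same display shows that $D>q$ on $[a_*+x^{-5/4},a_*+h_0]$. On $[a_*+h_0,a_*+\frac12]$ we have $g(t)\ge-r'(t-a_0)\ge c$, so $D>q$ there by (6). The right endpoint is symmetric. This proves (c). ∎

### A.3 Proof of Lemma 2

Put $y=x+\zeta/\theta$. For fixed $\epsilon$ with $|\epsilon|<\min(1,\ell_1-2)$, let $A_\epsilon$ be the Lebesgue measure of the set of pairs in $[-\epsilon,B+\epsilon]$ satisfying
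$$1\le b-a\le\ell_1+\epsilon,\qquad\xi(a,b)>y-\epsilon/\theta,\qquad D>q\text{ on }[a+\tfrac14,b-\tfrac14].\tag{7}$$

*Step 1: the first moment.* We show that
$$EA_\epsilon\sim BJ_q(x)\,e^{\epsilon-\zeta}H(\ell_1+\epsilon).\tag{8}$$
By (4) and (5), lengths $\ell=b-a\le2-\rho$ contribute negligibly. Uniformly over the remaining lengths, Proposition 1(2) and $x/w\to0$ give
$$P(\xi(a,b)>y-\epsilon/\theta)\sim e^{\epsilon-\zeta}\Psi(v(\ell)).$$
Conditionally on this event, $D$ has the law of
$$D^\circ+(S-S^\circ)\,g_w/\operatorname{Var}S(a,b).$$
Here $D^\circ$ is an unconditioned copy of $D$, $S^\circ=\int_a^bD^\circ$, and $S$ is an independent variable with $S/x\to1$ in probability. By Proposition 1(3), this process equals
$$D^\circ+\Theta g+o_P(1)\tag{9}$$
in the supremum norm, where $\Theta\to\infty$ in probability. Both terms of $g$ are nonnegative on $[a,b]$.

Suppose that $q\to q_0>0$. Lengths above any fixed number greater than 2 contribute negligibly, since $\Psi(v(\ell))\le e^{-cx}\psi$ there. For $\ell\le3$ we have $g\ge c$ on $[a+\frac14,b-\frac14]$. By (9), the last condition in (7) then has conditional probability tending to one, uniformly. Integration gives (8).

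Suppose that $q=0$, and fix $a\in[0,1)$ and $\ell\notin\{2,4\}$. Divide the probability of the last two conditions in (7) by $\Psi(x/\sigma)$. If $\ell<2$, the ratio tends to $0$. If $2<\ell<4$, it tends to $e^{\epsilon-\zeta}$ as before.

If $\ell>4$, the zero set of $g$ in $[a+\frac14,b-\frac14]$ is $[a+2,b-2]$. By (3), $D_w\to D_\infty$ uniformly on compact sets. So the minimum of (9) over $[a+\frac14,b-\frac14]$ converges in law to $\min_{[a+2,b-2]}D_\infty$. This minimum has no atom. Indeed, let $N=\int_Is\,dW(s)$ for a large bounded interval $I$. Its covariance with $D_\infty(t)$ equals $\int K>0$ for all $t\in[a,b]$, so on $[a,b]$ the process $D_\infty$ is a constant multiple of $N$ plus an independent process. The ratio therefore tends to $e^{\epsilon-\zeta}\omega(\ell)$.

The values of $D$ at the even integers in $[a+3,b-3]$ are symmetric, mutually independent and independent of $S(a,b)$. Hence the ratio is at most $C2^{-\ell/2}$. Dominated convergence and invariance under integer shifts give (8).

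*Step 2: from pairs to excursions.* Work on $\mathcal G$, and suppose that $[-1,B+1]$ contains a high pair. By Lemma 1(a) and (b), every high pair lies within $O(x^{-7/8})$ of $(a_*,b_*)$. Lemma 1(c) leaves two cases.

- If $D>q$ on $[a_*+\frac12,b_*-\frac12]$, every high pair satisfies the last condition in (7). The excursion containing this interval has endpoints within $x^{-5/4}$ of $a_*$ and $b_*$, and its mass is $m+O(x^{-3/2})$. No other positive excursion in $\mathcal W$ is high.
- Otherwise no high pair satisfies that condition, and no positive excursion in $\mathcal W$ is high.

Let $M^+$ and $L^+$ be the mass and length of the heaviest positive excursion in $[0,B]$. Put $Y=(M^+-y)_+\mathbf 1\{L^+\le\ell_1\}$. The disc $\{\frac12\kappa\theta h^2<Y\}$ has area $2\pi Y/(\kappa\theta)$, and $x^{-3/2}=o(1/\theta)$. For fixed small $\epsilon>0$ and large $x$, the two cases and Lemma 1(b) therefore give
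$$(1-\epsilon)A_{-\epsilon}\le\frac{2\pi Y}{\kappa\theta}\le(1+\epsilon)A_\epsilon\qquad\text{on }\mathcal G .$$
If there is no high pair, all three terms vanish. Since $A_{\pm\epsilon}\le(B+2)^2$, the event $\mathcal G^c$ contributes negligibly to (8). Taking expectations on $\mathcal G$ and then letting $\epsilon\to0$, we obtain
$$\int_\zeta^\infty P(M^+>x+s/\theta,\ L^+\le\ell_1,\ \mathcal G)\,ds=\theta E[Y;\mathcal G]\sim B\nu_q(x)e^{-\zeta}H(\ell_1).$$
This holds for every $\zeta$, and the integrand is nonincreasing in $s$. Taking difference quotients in $\zeta$ shows that the integrand at $s=\zeta$ is asymptotic to the right side.

The same holds for negative excursions. By the bound $S\ge-2x/3$ in Lemma 1(a), high excursions of both signs cannot occur together on $\mathcal G$. The two probabilities therefore add. ∎

### A.4 Proof of Theorem 1

Take $x=x_n$. Since $\log\nu_q(x)\sim-x^2/(2\sigma^2)$, we have $x\sim\sigma u_n$ and $\theta\sim u_n/\sigma$. Negligible quantities are $o(1/n)$.

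We first exclude long excursions. Suppose that a high positive excursion starts in $[0,1)$ and ends in $[j,j+1)$, where $j\ge\Lambda$. Then both
$$\sup_{a\in[0,1],\ b\in[j,j+1]}S(a,b)>x+2q-x^{-1}\log x$$
and $D(i)>0$ for all even $i\in[4,j-2]$. The first event depends on the increments of $W$ in $[-1,2]\cup[j-1,j+2]$, and the second on those in $[3,j-1]$, so they are independent. The grid argument of A.2, applied on the two unit intervals, bounds the first probability by $x^C\psi$ uniformly in $j$. The second is at most $C2^{-j/2}$. The sum over $j\ge\Lambda$ is negligible. Hence w.h.p. no high excursion in $[0,n]$ is longer than $\Lambda+1$.

The integral of $|D|$ over $[0,3B]\cup[n-3B,n]$ is $O_P(B)=o_P(x)$. So w.h.p. these end zones contain no high excursion.

For an offset $i\in\{0,\dots,B+1\}$, consider the blocks $i+k(B+2)+[0,B]$, $k\in\mathbb Z$, that lie in $[1,n-1]$. An interval of length at most $\Lambda+1$ meets a gap between blocks for at most $\Lambda+4$ offsets, and $\Lambda/B\to0$. Averaging over $i$, we find a deterministic offset for which w.h.p. the heaviest excursion, if it is high, lies in a block.

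The restrictions of $D$ to the blocks are i.i.d., and their number is asymptotic to $n/B$. Let $M^{(k)}$ and $L^{(k)}$ be the mass and length of the heaviest excursion in block $k$. By Lemma 2 and the lower bound on length in Lemma 1(a), the points $(\theta(M^{(k)}-x),L^{(k)})$ converge to a Poisson process on $(-\infty,\infty]\times[0,\infty]$ with intensity $e^{-\zeta}d\zeta\,dH(\ell)$. The point of this process with the largest first coordinate has the stated law. In particular $\max_kM^{(k)}$ is high w.h.p., and therefore equals $M_n$ w.h.p. ∎

### A.5 Proof of Corollary 1

For the triangular kernel, $r(0)=2/3$ and $r(2-s)=s^3/6$ for $0\le s\le1$. The case $q=0$ follows from Mills' ratio.

Let $q\to q_0>0$. Put $V=(x+2q)/\sigma$ and $s_*=2\sqrt{\gamma/V}$. Since $q/\sigma=3\gamma/2$,
$$v(2-s)^2=\frac{(V-3\gamma s/2)^2}{1-s^3/4}\qquad(0\le s\le1).$$
Uniformly for $0\le s\le V^{-2/5}$, this gives
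$$\tfrac12v(2-s)^2=\tfrac12V^2-2\gamma^{3/2}V^{1/2}+\tfrac18V^2(s-s_*)^2(s+2s_*)+o(1).\tag{10}$$
For $V^{-2/5}\le s\le1$ and for $s\le0$, we have $v(2-s)\ge V$ when $x$ is large. These ranges are negligible in comparison with (10). Laplace's method at $s_*$ yields
$$J_q(x)\sim\frac{2}{V^2\sqrt{3s_*}}\,e^{-V^2/2+2\gamma^{3/2}V^{1/2}},\qquad
\nu_q(x)\sim\frac{\sqrt3}{2\pi}\Big(\frac V{4\gamma}\Big)^{1/4}e^{-V^2/2+2\gamma^{3/2}V^{1/2}} .$$
Substituting $V=c_n(\gamma)$ gives $2n\nu_q(x)\to1$.

The same estimates show that $\Psi(v(\ell))\le e^{-cx^{1/6}}\psi$ when $\ell\ge1$ and $|2-\ell-s_*|\ge x^{-2/3}$. By (5), we may add to $\mathcal G$ the requirement that no marked pair has such a length. W.h.p. all translates of $\mathcal G$ by integers in $[0,n]$ occur. On that event,
$$b-a=2-s_*+O(x^{-2/3})\quad\text{for every high pair in }[0,n]\text{ with }b-a\le\Lambda+1.\tag{11}$$
By A.4 this applies w.h.p. to the heaviest excursion. Finally, $s_*=2\sqrt{\gamma/u_n}+O(u_n^{-2})$. ∎

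### A.6 Proof of Theorem 2

The weights are invariant under changes of location and scale, so let $\mu_t=0$ and $\tau=1$. Assumption 3 implies $w/u_n\to\infty$.

*Quartiles.* The variables $D(t/w)$ are $N(0,2)$, with quartiles $\pm q$. For each of the four levels $\pm q\pm n^{-1/4}$, consider the centered indicators that $D(t/w)$ lies below that level. Their sums over $kw<t\le(k+1)w$ are bounded by $w$, and are independent within each residue class of $k$ modulo 3. By Kolmogorov's inequality, the largest partial sum is $O_P(w\sqrt n)=O_P(Tn^{-1/2})$.

Each row has at least $T/2$ entries, and at most $2w$ of them use a shortened window. Together with Assumption 4, this yields a deterministic $\epsilon_n=o(u_n^{-2})$ such that, w.h.p., for all rows $i$ and all $w\le t\le T-w$,
$$|\sqrt w\,d_t-D(t/w)|\le\epsilon_n,\qquad|\sqrt w\,Q_{3,i}-q|\le\epsilon_n,\qquad|\sqrt w\,Q_{1,i}+q|\le\epsilon_n .$$
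Put $q^+=q+2\epsilon_n$ and $q^-=q-2\epsilon_n$. For these $t$ and either choice of sign,
$$\frac{(\pm D(t/w)-q^+)_+}{2q+2\epsilon_n}\le(\pm dp_t)_+\le\frac{(\pm D(t/w)-q^-)_+}{2q-2\epsilon_n}.\tag{12}$$

*Boundaries.* Call an even integer $j\in[1,n-1]$ a *cut* if $|D(j)|<q/2$. No run crosses a cut, and neither does any excursion at a level between $q^-$ and $q^+$. Even integers are cuts independently, with a fixed positive probability. So w.h.p. there is a cut within $\sqrt{u_n}$ of each end of $[0,n]$.

On the event above, $|dp_t|\le C\sqrt w|d_t|$ for all $t$. The variance bound in Assumption 4 gives
$$E\sqrt w|d_t|\le C\{w/\min(w,t,T-t)\}^{1/2}.\tag{13}$$
Outside the two cuts, the total weight divided by $w$ and the total excursion mass are therefore $O_P(\sqrt{u_n})$. They do not affect maxima of order $u_n$.

*Sums and integrals.* The process $D$ is linear between grid points. Its largest increment between neighboring grid points in $[0,n]$ is $\Delta=O_P(\sqrt{\log T/w})$. By the trapezoid rule, the mass of an excursion differs from the corresponding sum over grid points, divided by $w$, by at most $\Delta/w$. By Assumption 3 this is $o_P(1/u_n)$.

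The largest run sum of a nonnegative sequence is monotone in the sequence. Hence (12) gives
$$M_n(q^+)-o_P(1/u_n)\le2qF_T/w\le M_n(q^-)+o_P(1/u_n).\tag{14}$$
The centerings in Corollary 1 at $q^\pm$ and at $q$ differ by $o(1/u_n)$. Also $(2qF_T/w+2q)/\sigma=3\gamma(F_T/w+1)$. The limit law and (2) follow.

*Length.* Let the heaviest run be $t_1,\dots,t_2$, and suppose by symmetry that it is positive. By (12), $D>q^-$ on $[t_1/w,t_2/w]$, and $D-q^-\le4\epsilon_n+\Delta$ at both endpoints. At level $q^-$, the trapezoid rule gives $\xi(t_1/w,t_2/w)\ge2qF_T/w-o_P(1/u_n)$. So w.h.p. this pair is high. It then lies in a high excursion, its length is at most $\Lambda+1$, and (11) applies. ∎

### A.7 Proof of Theorem 3

Take $y_t=\sqrt w\{W(t/w)-W((t-1)/w)\}$, and put $Z_t=z_t/\sqrt w$. The trapezoid rule gives
$$Z_t=S(t/w-1,t/w+1)-\frac{D(t/w-1)+D(t/w+1)}{2w}.\tag{15}$$
By Proposition 1(4), $\sup_{[0,n]}|D|=O_P(u_n)$, so the last term is uniformly $o_P(1)$.

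Rounding the window to a grid of mesh $u_n^{-2}$ changes $S$ by $o_P(1)$, and $nu_n^2\Psi(u_n+\epsilon)\to0$ for each $\epsilon>0$. Hence $I_1/\sqrt w\le\sigma u_n+o_P(1)$. For the reverse inequality, the variables $S(4j-1,4j+1)$ are independent and normal with variance $\sigma^2-O(w^{-2})$, and there are about $n/4$ of them.

Now let $x=x_n$. Suppose that $\mathcal G$, as strengthened in A.5, occurs and that $[0,B]$ contains a high pair. Then $2-(b_*-a_*)\sim s_*$. Among pairs of length 2, the one concentric with $(a_*,b_*)$ is closest to it, with $h^2\sim s_*^2/2$. Since $\kappa\theta s_*^2/4\to q$, Lemma 1(a) and (b) give
$$\max_{[a,a+2]\subset\mathcal W}|S(a,a+2)|=m+2q-q+o(1)=\sigma u_n-q+o(1).\tag{16}$$
The concentric pair attains this value up to $o(1)$. Moving it to the data grid and applying (15) costs $O(x/w)=o(1)$. By A.6, the heaviest run is w.h.p. a high pair at level $q^-$. Applying (16) at that level, in a translate of $[0,B]$ containing the run, proves the second assertion.

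For independence, note that $M_n(q^+)\le M_n(q)\le M_n(q^-)$ w.h.p. All three have the same limit law under the same normalization, so their differences are $o_P(1/u_n)$. By (14), we may replace $2qF_T/w$ with $M_n(q)$. By monotonicity and the continuity of the Gumbel law, it suffices to treat the event $\{M_n\le x+\zeta/\theta\}$ for fixed $\zeta$, uniformly in $\lambda$. By the first assertion, we may also assume that $\lambda/\sqrt w\ge\sigma u_n-q/2$.

W.h.p. the window attaining $I_1$ is not in an end zone. The averaging argument of A.4 therefore gives an offset for which, w.h.p., this window and the heaviest excursion each lie in a block. Let $U_k=\{M^{(k)}>x+\zeta/\theta\}$. Let $U_k'$ be the event that $|z_t|>\lambda$ for some window $[t/w-1,t/w+1]$ in block $k$. These pairs of events are i.i.d. over the $N\sim n/B$ blocks. Consequently
$$\Big|P\Big(\bigcap_kU_k^c\cap U_k'^c\Big)-P\Big(\bigcap_kU_k^c\Big)P\Big(\bigcap_kU_k'^c\Big)\Big|\le NP(U_1\cap U_1')+NP(U_1)P(U_1').$$
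By (15) and (16), $U_1\cap U_1'$ cannot occur on the corresponding translate of $\mathcal G$, so the first term tends to zero. Lemma 2 gives $NP(U_1)=O(1)$, and Proposition 1(4) gives $P(U_1')\to0$. All these bounds are uniform in $\lambda$. ∎

### A.8 Proof of Theorem 4

Let $\tau=1$, $\delta>0$ and $A=\sqrt w\,\delta$, so that $A^2/(\sigma u_n)^2=3E_T/8$. The signal adds $Af(t/w)$ to $\sqrt w\,d_t$, where
$$f(s)=\sum_j\pi_jK(s-\eta_j/w).$$
This function satisfies $0\le f\le1$ and $w^{-1}\sum_tf(t/w)=1$. It is supported on $I=[\eta_1/w-1,\eta_k/w+1]$, which has bounded length. Only $O(w)$ contrasts are affected, so the quartile estimates of A.6 remain valid. Thus (12) holds with $D+Af$ in place of $D$.

(a) Remove a fixed small length $\epsilon$ from each end of $I$. By the spacing condition, $f\ge c_\epsilon>0$ on the remaining interval, while $\sup_I|D|=O_P(1)$ and $A\to\infty$. So w.h.p. this interval, which contains every $\eta_j/w$, lies in one run. The weight of that run is w.h.p. at least $(1-3\epsilon)Aw/(2q)$. Since $r_1\sim\sigma u_nw/(2q)$, the run is flagged if $\epsilon$ is small enough.

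(b) W.h.p., within $\sqrt{u_n}$ of $I$ on each side there is a cut or an end of the sample. By (13), the total weight between these two points is at most $\{A+o_P(u_n)\}w/(2q)$, which is below $r_1$ w.h.p. The excursions of $D$ in this region have total mass $o_P(u_n)$, so w.h.p. they do not attain $M_n(q^\pm)$. Outside the region (12) is unchanged. Hence the heaviest run outside it satisfies (14), and $P(F_T>r_1)\to\alpha$.

(c) The integer translates of $K$ sum to one, so $f\le1/k$. The signal therefore changes $Z_t$ by at most $2A/k$, and only for $t/w$ in an interval of bounded length. On that interval the noise contributes $O_P(1)$. The hypothesis gives $\limsup 2A/(k\sigma u_n)<1$. By Theorem 3, the maximum of $|Z_t|$ is w.h.p. attained outside this interval, both with and without the signal. ∎
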